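# Minimax rates for surrogates of smooth and analytic functions of many independent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a scalar function of $d$ independent inputs can be emulated from $N$ runs when smoothness is measured in the maximum norm. No weights, sparsity or bound on the order of interactions are assumed, and $d$ may be as large as $\exp(N^{1-\delta})$. For uniform inputs, an integer number $\alpha$ of bounded derivatives and $d\ge 2\log_2N$, the minimax mean squared error is $(\log N)^{-(\alpha+1)}$ up to powers of $\log\log N$. For bounded holomorphic functions on the polydisc and i.i.d. inputs with compact support in $(-1,1)$, we find its logarithmic asymptotics whenever $d/\log N\to\infty$. Beyond an explicit threshold in $d$, the error equals
$$\exp\Big(-(1+o(1))\sqrt{8\log(1/\theta)\log N}\Big),$$
where $\theta<1$ is defined by harmonic measure. The upper bounds use noisy, non-adaptive, real runs. The lower bounds allow exact adaptive runs that also return derivatives of fixed order, at complex points in the analytic case.

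## 1. Introduction

The cost of an emulator is counted in model runs. With many inputs, one usually screens the inputs and their interactions and then approximates what remains. This works when few effects matter, a property that is normally imposed as an assumption. We ask whether smoothness alone can force it, and at what rate.

Lamboni [1] builds emulators from the derivative-based ANOVA, in which each component of a function is an integral of a cross-partial derivative. He estimates derivatives of order $k$ with mean squared error (MSE) $O(d^k/N)$, and truncates the expansion at an order that must be identified beforehand. He closes by asking for rates that escape the curse of dimensionality, and suggests passing to complex variables.

His Hölder classes measure increments in the Euclidean norm. They contain the linear functions with unit gradient, which cannot be emulated from $o(d)$ values. For Euclidean Lipschitz functions, see also [2]. We use the maximum norm instead: a small change of all inputs at once must produce a small change of the output.

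For analytic models, the classical rate $\exp(-cN^{1/d})$ says nothing in high dimension. The algebraic rates of [3, 4] require the influence of the inputs to decay. If the position of the important inputs is unknown and $d=\infty$, no convergence is possible [5].

The closest ideas come from Boolean analysis. Following Friedgut [6], Austin [7] showed that Lipschitz functions for the maximum norm are close to functions of few variables. Kelman, Kindler, Lifshitz, Minzer and Safra [8] used random partitions to show that Boolean functions of small total influence have nearly sparse spectra. Eskenazis and Ivanisvili [9] learned bounded low-degree polynomials from $O(\log d)$ samples through the Bohnenblust–Hille inequality [10, 11], whose constants and scope have recently been much improved [12–15].

Combined with truncation, these tools already give bounds that depend on $d$ only through $\log d$, including quasi-polynomial ones for analytic functions under special input laws. To our knowledge, the optimal rates were not known. This paper provides:

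- the exponent $\alpha+1$ for functions with $\alpha$ derivatives and uniform inputs, with a gap of powers of $\log\log N$ (Theorem 3);
- the exact leading constant for analytic functions, for every non-degenerate i.i.d. input law with compact support, attained in polynomial time (Theorem 4);
- lower bounds showing that adaptivity, exact outputs, derivatives of fixed order and complex runs do not change these rates;
- bounds on the size and sparsity of interactions that hold for every $d$ (Theorems 1 and 2).

The exponent $\alpha+1$ is larger by one than the exponent given by the Poincaré inequalities used in derivative-based screening. Neither rate is parametric. On these classes, smoothness removes the dependence on $d$ over a very wide range, but no emulator reaches $1/N$.

Section 2 fixes the setting, and Section 3 states the main results. Section 4 applies them to sensitivity indices and cross-partial derivatives. Section 5 gives examples and Section 6 concludes. The longer proofs are in the appendices.

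## 2. Preliminary

Let $X_1,\dots,X_d$ be independent with common law $\mu$, and write $\|\cdot\|$ for the norm of $L^2(\mu^{\otimes d})$. Let $E_j$ average over the $j$-th input, and put $\Delta_j=I-E_j$. For $u\subseteq\{1,\dots,d\}$, the operators $E_u$, $\Delta_u$ and $\mathcal D^u$ are the products of $E_j$, $\Delta_j$ and $\partial_j$ over $j\in u$. The complement of $u$ is $\sim u$. We write
$$f_u=\Delta_uE_{\sim u}f,\qquad \sigma_u=\|f_u\|,\qquad f^{\ge K}=\sum_{|u|\ge K}f_u .$$
The unnormalized interaction and total indices are $\Sigma_u=\sigma_u^2$ and $\Sigma^{tot}_j=\sum_{u\ni j}\Sigma_u$. Constants $c,C>0$ never depend on $d$, $N$ or $f$. We consider two settings.

**Assumption (A1).** The law $\mu$ is uniform on $[0,1]$, $\alpha\ge1$ is an integer, and $f$ belongs to the class $\mathcal H_\alpha$ of real functions in $C^\alpha([0,1]^d)$ with
$$|(v\cdot\nabla)^mf(x)|\le\|v\|_\infty^m\qquad\text{for all }x,v\text{ and }0\le m\le\alpha .$$

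**Assumption (A2).** The law $\mu$ is supported in $[-r,r]$ with $r<1$ and is not a point mass. The function $f$ belongs to the class $\mathcal O$ of holomorphic functions on the unit polydisc $\mathbb D^d$ that are bounded by $1$ and real at real points.

By the Riemann mapping theorem, (A2) also covers $\Omega^d$ for every simply connected domain $\Omega\ne\mathbb C$ that is symmetric about the real axis and contains the compact support of the inputs. Bernstein ellipses and strips are examples.

Under (A2), for $r<R\le1$, let $\nu_R$ be the law of the point where planar Brownian motion started at $X_1$ first hits the circle $|z|=R$. Its density with respect to normalized arc length is a mixture of Poisson kernels. It therefore lies between $(R-r)/(R+r)$ and the inverse of that number. A function holomorphic near the closed disc of radius $R$ has the same mean under $\mu$ and $\nu_R$. Define
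$$\theta^2=\sup_{\varphi}\frac{\operatorname{Var}_\mu\varphi}{\operatorname{Var}_{\nu_1}\varphi},\qquad A=\log\frac1\theta . \tag{1}$$
The supremum is over non-constant polynomials or, equivalently, non-constant functions in the Hardy space $H^2$.

We have $0<\theta<1$. Indeed, given the starting point, the variance of $\varphi$ at the exit point is at least $(\frac{1-r}{1+r})^2\operatorname{Var}_{\nu_1}\varphi$. The law of total variance then gives $\theta^2\le1-(\frac{1-r}{1+r})^2$.

We compare two kinds of runs.

- A *plain run* is made at a point of the support of $\mu^{\otimes d}$, chosen at random before any output is seen. It returns the value of $f$ plus independent centered noise of variance at most $1$.
- A *rich run* is made at any point of the domain of $f$, chosen adaptively and possibly at random. It returns exactly all partial derivatives of order at most $s$, including the value. Here $s$ is fixed, and $s\le\alpha$ under (A1).

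Let $\mathcal R_{\rm pl}$ and $\mathcal R_{\rm rich}$ be the minimax values of $\mathbb E\|\hat f-f\|^2$ over the class, for $N$ runs of each kind. Then $\mathcal R_{\rm rich}\le\mathcal R_{\rm pl}$.

We use three published inequalities.

**Bohnenblust–Hille** [10]. The coefficients of an $m$-homogeneous polynomial bounded by $1$ on $\mathbb D^d$ have $\ell^{2m/(m+1)}$ norm at most $C_m$.

**Blei**, in the form of [11]. Let $1\le m\le k$ and $p=2m/(m+1)$. Every array $a=(a_{i_1\dots i_k})$ satisfies
$$\|a\|_{2k/(k+1)}\le\max_{I\subseteq\{1,\dots,k\},\,|I|=m}\Big(\sum_{i_I}\Big(\sum_{i_{\sim I}}|a_i|^2\Big)^{p/2}\Big)^{1/p}. \tag{2}$$

**Ricard–Xu** [16]. On any probability space, for $1<p\le2$,
$$|\mathbb E\varphi|^2+(p-1)\|\varphi-\mathbb E\varphi\|_p^2\le\|\varphi\|_p^2 . \tag{3}$$

We also use the standard tensorization of hypercontractive inequalities. Suppose that $p\le2$ and that $|\int\varphi\,d\mu|^2+\lambda^2\operatorname{Var}_\mu\varphi\le\|\varphi\|_{L^p(\nu)}^2$ for all functions on a finite set, or for all functions holomorphic near a closed disc. Then multivariate functions $g$ of the same kind satisfy
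$$\sum_u\lambda^{2|u|}\|g_u\|^2\le\|g\|^2_{L^p(\nu^{\otimes d})}. \tag{4}$$
To see this, apply $E_j+\lambda\Delta_j$ one variable at a time and exchange the $L^2$ and $L^p$ norms by Minkowski's inequality.

## 3. Interactions of smooth functions and optimal emulators

### 3.1. Size and sparsity of the interactions

**Theorem 1.** *Assume (A1).*

*(i) For all $K\ge2$,*
$$\|f^{\ge K}\|^2\le C_\alpha K^{-(\alpha+1)}\log^2K .$$

*(ii) Let $q\ge2$ be an integer, let $\bar f$ be the cellwise average of $f$ on the grid of mesh $1/q$, and put $\bar\sigma_u=\|\bar f_u\|$. For all $k\ge1$, with $p_k=4k/(2k+1)$,*
$$\Big(\sum_{|u|=k}\bar\sigma_u^{\,p_k}\Big)^{1/p_k}\le(6kq)^{\lceil\log_2k\rceil}.$$

*Proof.* See Appendix A. ∎

Part (i) bounds the error of a truncated ANOVA expansion. The functions of Appendix D show that its exponent cannot be increased.

**Theorem 2.** *Assume (A2). For every $1\le\lambda<1/\theta$ there is $C=C(\lambda,\mu)$ such that, for all $k\ge1$,*
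$$\Big(\sum_{|u|=k}\sigma_u^{2k/(k+1)}\Big)^{(k+1)/(2k)}\le C\lambda^{-k}. \tag{5}$$
*Moreover, there is $\beta=\beta(\mu)<1$ such that $\sum_j(\Sigma_j^{tot})^\beta\le C$.*

*Proof.* See Appendix B. ∎

### 3.2. Emulators

Both upper bounds use hard thresholding [17]. Take an orthonormal family of $Q$ functions $\Psi$, with coefficients $c_\Psi=\langle f,\Psi\rangle$, and make $\lfloor N/2\rfloor$ plain runs at i.i.d. points of law $\mu^{\otimes d}$. Then proceed as follows.

1. Estimate each $c_\Psi$ by a median of $C\log(QN)$ empirical means of the output times $\Psi$.
2. Set to zero the estimates of modulus at most $2\tau$, where $\tau^2=C'\log(QN)/N$.
3. Project the vector of estimates onto the Euclidean unit ball.

**Lemma 1.** *Suppose that $|f|\le1$ and $\log Q=o(N)$. Let $\Pi$ be the orthogonal projection onto the span of the family. For suitable absolute constants $C,C'$ and large $N$, the resulting emulator satisfies*
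$$\mathbb E\|\hat f-f\|^2\le\|f-\Pi f\|^2+9\sum_\Psi\min(c_\Psi^2,\tau^2)+\frac4N . \tag{6}$$

*Proof.* The output times $\Psi$ has variance at most $2$. By the median-of-means bound, all estimates are within $\tau$ of their targets with probability at least $1-1/N$. On this event, a retained coefficient has $|c_\Psi|>\tau$ and a discarded one has $|c_\Psi|\le3\tau$. The projection cannot increase the error, since $\sum c_\Psi^2\le1$. It also keeps the squared coefficient error below $4$ off the event. ∎

### 3.3. Convergence analysis

Fix $0<\delta<1$.

**Theorem 3.** *Assume (A1) and $2\log_2N\le d\le\exp(N^{1-\delta})$. For $N$ large enough,*
$$\frac{c}{(\log N)^{\alpha+1}\log\log N}\le\mathcal R_{\rm rich}\le\mathcal R_{\rm pl}\le\frac{C(\log\log N)^{2\alpha+4}}{(\log N)^{\alpha+1}} .$$
*The constants and the threshold on $N$ depend only on $\alpha$ and $\delta$. The upper bound is attained with i.i.d. runs.*

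*Proof.* See Appendices C and D. ∎

**Theorem 4.** *Assume (A2). Let $N\to\infty$ with $d/\log N\to\infty$ and $d\le\exp(N^{1-\delta})$. Put*
$$\ell=\min\Big\{\log\frac d{\log N},\ \sqrt{2A\log N}\Big\},\qquad\Lambda=\ell+\frac{2A\log N}{\ell}.$$
*Then both $\mathcal R_{\rm pl}$ and $\mathcal R_{\rm rich}$ are equal to $\exp(-(1+o(1))\Lambda)$.*

*The upper bound is attained by a polynomial emulator. Given the design points and the orthonormal polynomials of $\mu$, it is computed in $O(dN)+N^{O(1)}$ arithmetic operations.*

*Proof.* See Appendices C and D. ∎

Once $d\ge(\log N)\exp\sqrt{2A\log N}$, we have $\Lambda=\sqrt{8A\log N}$. Adding further inputs then changes nothing at this order, up to $d=\exp(N^{1-\delta})$. In this range, a root mean squared error $\varepsilon$ corresponds to
$$N=\exp\Big((1+o(1))\frac{\log^2(1/\varepsilon)}{2\log(1/\theta)}\Big).$$

**Remark 1.** Inequality (5) fails for every $\lambda>1/\theta$. Otherwise, the argument of Appendix C would contradict the lower bound of Appendix D.

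**Remark 2.** The hard functions in Appendix D depend on only $N^{o(1)}$ inputs. This is why even an adjoint code, which returns the whole gradient, does not improve the rates.

## 4. Applications: sensitivity indices and cross-partial derivatives

The indices of $\hat f$ are sums of squares of its coefficients, so they require no further runs. Lamboni's derivative-based upper bounds [1] involve cross-partial derivatives. For $\mu$ uniform on $[-r,r]$, they read
$$\Sigma_u^{ub}(g)=2^{-|u|}\,\mathbb E\Big[(\mathcal D^ug(X))^2\prod_{j\in u}(r^2-X_j^2)\Big].$$

**Corollary 1.** *The emulators of Theorems 3 and 4 satisfy*
$$\mathbb E\Big(\sum_{u}\big|\Sigma_u(\hat f)-\Sigma_u(f)\big|\Big)^2\le4\,\mathbb E\|\hat f-f\|^2 .$$
*In Theorem 4, if $\mu$ is uniform on $[-r,r]$, then for every fixed $k\ge1$,*
$$\mathbb E\sum_{|u|=k}\Sigma_u^{ub}(\hat f-f)\le e^{-(1-o(1))\Lambda}.$$

*Proof.* By the Cauchy–Schwarz inequality, the first sum is at most $\|\hat f-f\|(\|\hat f\|+\|f\|)\le2\|\hat f-f\|$.

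If $g$ has Legendre coefficients $g_{\mathbf i}$, then $\Sigma^{ub}_u(g)=\sum_{\mathbf i}g_{\mathbf i}^2\prod_{j\in u}\binom{i_j+1}2$. Hence
$$\sum_{|u|=k}\Sigma_u^{ub}(g)\le\sum_{\mathbf i}|\mathbf i|^{2k}g_{\mathbf i}^2 ,$$
where $|\mathbf i|$ is the total degree. The emulator has degree at most $D=O(\Lambda)$, as in Appendix C. Take $g=\hat f-f$. The terms with $|\mathbf i|\le D$ contribute at most $D^{2k}\|\hat f-f\|^2$. By (12), the others contribute $O(D^{2k}e^{-2\Lambda})$. ∎

The first bound controls all interaction variances together, and hence every main, total and total-interaction index. The second controls the sum of the errors over all $\binom dk$ cross-partial derivatives of order $k$, in a weighted mean square sense.

## 5. Illustrations

### 5.1. Test classes

The class $\mathcal H_1$ contains feed-forward networks of any width and depth, provided that the weights entering each unit have $\ell^1$ norm at most $1$, the activations are smooth and $1$-Lipschitz, and the output is bounded by $1$.

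For an analytic example, let $b_0$ be a real inner product and $b_1,\dots,b_d$ symmetric forms with $\sum_j|b_j(v,v)|\le\kappa\,b_0(v,v)$, where $\kappa<1$. Let $f(x)$ be a bounded linear functional of the solution of the variational problem with form $b_0+\sum_jx_jb_j$. By the Lax–Milgram lemma, $f$ is holomorphic on $(\rho\mathbb D)^d$ for $1<\rho<1/\kappa$, with a bound independent of $d$. After rescaling, the upper bound of Theorem 4 applies to i.i.d. inputs in $[-1,1]$. No decay of the $b_j$ is needed. We do not claim optimality within this subclass.

### 5.2. The constant for Bernstein ellipses

Take arcsine inputs on $[-1,1]$ and the Bernstein ellipse of parameter $\rho>1$. The exit point is $(\rho e^{it}+\rho^{-1}e^{-it})/2$ with $t$ uniform. The Chebyshev polynomials are orthogonal for both laws, and the variance ratio in degree $j$ is $2/(\rho^{2j}+\rho^{-2j})$. Thus $\theta^2=1/\cosh(2\log\rho)$. For $d$ beyond the threshold of Section 3.3, the minimax MSE is
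$$\exp\Big(-(2+o(1))\sqrt{\log\cosh(2\log\rho)\,\log N}\Big).$$

### 5.3. Where complex runs help

Complex runs do not improve the rate of emulation. They do help with a single derivative of high order when outputs carry standard Gaussian noise.

Let $f\in\mathcal O$, $|u|=k\ge2$ and $\rho=1-1/k$, and let $Z$ be uniform on the torus. Cauchy's formula gives
$$\mathcal D^uf(0)=\rho^{-k}\,\mathbb E\Big[f(\rho Z)\prod_{j\in u}\bar Z_j\Big].$$
Since $\rho^{-k}\le4$, complex runs give MSE $O(1/N)$, uniformly in $d$ and $k$.

For real runs, consider
$$F(z)=\prod_{j\in u}z_j\exp\Big(-\frac1k\,\frac{1+z_j^2}{1-z_j^2}\Big)\in\mathcal O,\qquad \mathcal D^uF(0)=\frac1e .$$
At a real point with $|z_j|=e^{-t}$, the $j$-th factor has modulus at most $e^{-t-1/(kt)}\le e^{-2/\sqrt k}$. So $|F|\le e^{-2\sqrt k}$ on the whole real cube. Distinguishing $F$ from $-F$ therefore takes at least $ce^{4\sqrt k}$ noisy real runs.

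## 6. Conclusion

For the classes studied here, smoothness in the maximum norm forces the ANOVA decomposition to be nearly sparse. Thresholded expansions then reach the minimax rates, to the precision stated in Theorems 3 and 4, even when the number of inputs is almost exponential in the number of runs.

Several questions remain. Theorem 3 leaves a gap of powers of $\log\log N$, covers only integer $\alpha$, and comes with no polynomial-time guarantee. Theorem 4 does not cover $d=O(\log N)$. Independence of the inputs is used throughout.

## Appendix A. Proof of Theorem 1

The gain over the Poincaré inequality comes from the following lemma.

**Lemma 2.** *Let $F$ be a $C^1$ map from $[0,1]^d$ to a Euclidean space, with $\sum_j|\partial_jF|\le1$ everywhere. Then $\|F^{\ge K}\|\le C\log K/K$ for $K\ge2$, with $C$ absolute.*

*Proof.* Let $\omega_j(x)$ be the diameter of the image under $F$ of the line through $x$ in direction $j$. It does not depend on $x_j$ and is $2$-Lipschitz for the maximum norm. Moreover,
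$$|\Delta_jF|\le\omega_j\le1,\qquad\sum_j\mathbb E\,\omega_j\le1 .$$

*Step 1: a weighted inequality.* Let $W>0$ be such that $\log W$ is $\gamma$-Lipschitz for the maximum norm. Then $\sum_j|\partial_jW|\le\gamma W$ almost everywhere. On each line in direction $j$,
$$(\max W)\min(\omega_j,1/\gamma)\le2\int_0^1\Big(W|\partial_jF|+\frac{|\partial_jW|}\gamma\Big)dx_j .$$
Indeed, if $\min W\ge\frac12\max W$ on the line, the first term suffices. Otherwise the second does. Integrating over the other variables and summing over $j$ gives
$$\mathbb E\Big[W\sum_j\min(\omega_j,1/\gamma)\Big]\le4\,\mathbb EW. \tag{7}$$

*Step 2: few directions have a large oscillation.* For $0<\eta\le1$, put $n_\eta=\#\{j:\omega_j\ge\eta\}$. Let $k\ge16/\eta$ and suppose that $U=\{n_\eta\ge k\}$ is not empty. Let $U'$ be its closed neighborhood of radius $\eta/4$ in the maximum norm. Apply (7) with
$$\gamma=k/8,\qquad W(x)=\exp\big(-\gamma\min\{\operatorname{dist}_\infty(x,U),\eta/4\}\big).$$
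At each point of $U'$, at least $k$ indices satisfy $\omega_j\ge\eta/2\ge1/\gamma$. The sum in (7) is thus at least $8$ on $U'$, and
$$8\,\mathbb E[W1_{U'}]\le4\,\mathbb E[W1_{U'}]+4e^{-\gamma\eta/4}.$$
Since $W=1$ on $U$, we obtain $\mathbb P(n_\eta\ge k)\le e^{-k\eta/32}$. Consequently $\|n_\eta\|\le C/\eta$.

Put $\chi_j=1_{\{\omega_j\ge1/K\}}$. Summing over the dyadic values of $\eta$ between $1/(2K)$ and $1$ gives
$$\Big\|\sum_j\chi_j\omega_j\Big\|\le\sum_\eta2\eta\|n_\eta\|\le C\log K. \tag{8}$$

*Step 3: duality.* Put $a=\|F^{\ge K}\|$ and $\Phi=\sum_{|u|\ge K}F_u/|u|$. Then
$$\|\Phi\|\le\frac aK,\qquad\sum_j\|\Delta_j\Phi\|^2\le\frac{a^2}K,\qquad a^2=\sum_j\langle\Delta_jF,\Delta_j\Phi\rangle .$$
Multiplication by $\chi_j$ commutes with the projection $\Delta_j$. Therefore
$$a^2=\Big\langle\sum_j\chi_j\Delta_jF,\Phi\Big\rangle+\sum_j\langle(1-\chi_j)\Delta_jF,\Delta_j\Phi\rangle .$$
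By (8), the first term is at most $Ca\log K/K$. For the second, note that
$$\sum_j\|(1-\chi_j)\Delta_jF\|^2\le\frac1K\sum_j\mathbb E\,\omega_j\le\frac1K .$$
The Cauchy–Schwarz inequality then bounds it by $a/K$. ∎

**Proof of (i).** Put $m=\alpha-1$ and $F=(\mathcal D^Sf)_{|S|=m}$. By polarization, the $\alpha$-linear form $T=f^{(\alpha)}(x)$ has norm at most $C_\alpha$ on $\ell^\infty$. Let $\epsilon^1,\dots,\epsilon^m$ be independent vectors of random signs. Khinchin's inequality, applied $m$ times, gives
$$\sum_j|\partial_jF(x)|\le C_\alpha\,\mathbb E\sum_j|T(e_j,\epsilon^1,\dots,\epsilon^m)|\le C_\alpha' .$$
So Lemma 2 applies to $F/C_\alpha'$.

Fix $S$ with $|S|=m$. For $v$ disjoint from $S$, let $P_v=\Delta_vE_{\sim(S\cup v)}$. This projection commutes with $\mathcal D^S$. The Poincaré inequality in the variables of $S$ gives
$$\sigma_{S\cup v}=\|\Delta_SP_vf\|\le\|P_v\mathcal D^Sf\| .$$
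Square and sum over $|v|\ge K$ and over $S$. This yields
$$\binom{K+m}m\|f^{\ge K+m}\|^2\le\|F^{\ge K}\|^2\le C_\alpha\frac{\log^2K}{K^2},$$
which proves (i). Bounded values of $K$ are covered by $\|f\|\le1$.

**Proof of (ii).** We use random bisection of the variables, an idea found in [8, 12, 13]. Let $B_k$ be the supremum of the left side of (ii) over all $d$ and all $C^1$ functions with $\sum_j|\partial_jf|\le1$. Since $\bar\sigma_{\{j\}}\le\mathbb E|\partial_jf|$, we have $B_1\le1$.

On $q$ equally likely points, $\|\psi\|_2\le q^{1/p-1/2}\|\psi\|_p$. By (3), inequality (4) holds on the grid with
$$\lambda^2=(p-1)\,q^{-(2/p-1)}\le1 .$$
It extends to vector-valued functions because $E_j+\lambda\Delta_j$ is then a positive operator. For $p=p_n$ and $n'\le2n$,
$$\lambda^{-n'}\le\Big(\frac{2n+1}{2n-1}\Big)^n\sqrt q\le3\sqrt q .$$
Hence every vector-valued $g$ on the grid satisfies
$$\Big(\sum_{|v|=n'}\|g_v\|^2\Big)^{1/2}\le3\sqrt q\,\|g\|_{p_n}\qquad(n'\le2n). \tag{9}$$

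Let $k\ge2$, $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Fix a set $I$ of variables. Put $a_{S,v}=\bar\sigma_{S\cup v}$ for $S\subseteq I$, $v\subseteq\sim I$, $|S|=k_1$ and $|v|=k_2$.

For a cell $y$ of the variables in $\sim I$, let $g^S(y)$ be the ANOVA component of $\bar f(\cdot,y)$ indexed by $S$, viewed as a vector of $L^2$. Averaging $f$ over the cell $y$ preserves the gradient bound. Therefore $\sum_S|g^S(y)|^{p_{k_1}}\le B_{k_1}^{p_{k_1}}$ for every $y$.

Apply (9) to each $g^S$ and sum over $S$. This gives the first of the following bounds, and the second follows by symmetry:
$$\|a\|_{\ell^{p_{k_1}}_S(\ell^2_v)}\le3\sqrt q\,B_{k_1},\qquad\|a\|_{\ell^{p_{k_2}}_v(\ell^2_S)}\le3\sqrt q\,B_{k_2}.$$
Since $1/p_n=1/2+1/(4n)$, Hölder's and Minkowski's inequalities bound $\|a\|_{p_k}$ by the geometric mean of these two norms, with weights $k_1/k$ and $k_2/k$.

Now choose $I$ uniformly at random. Each set $u$ of size $k$ has $|u\cap I|=k_1$ with probability at least $1/(k+1)$. Averaging $\|a\|_{p_k}^{p_k}$ over $I$ gives
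$$B_k\le3(k+1)\sqrt q\,\max(B_{k_1},B_{k_2}).$$
Part (ii) follows by induction. ∎

## Appendix B. Proof of Theorem 2

We follow the scheme of [11], which combines hypercontractivity with (2). Here hypercontractivity is used between two different measures, and this produces the constant $\theta$.

*Step 1: hypercontractivity.* We claim that there are $R\in(r,1)$ and an integer $m\ge2$ such that, with $p=2m/(m+1)$,
$$\lambda^2\|\psi\|^2_{L^2(\mu)}\le(p-1)\|\psi\|^2_{L^p(\nu_R)}$$
for every centered $\psi$ holomorphic near the closed disc of radius $R$.

Otherwise there are $R_n\uparrow1$, $p_n\uparrow2$ and centered $\psi_n$ with
$$\|\psi_n\|_{L^{p_n}(\nu_{R_n})}=1,\qquad\liminf\|\psi_n\|_{L^2(\mu)}\ge1/\lambda>\theta .$$
By Cauchy's formula and Montel's theorem, a subsequence converges locally uniformly in $\mathbb D$ to a centered function $\psi$.

Fix $r<R<1$ and $1\le p<2$. The measure $\nu_{R_n}$ is obtained from $\nu_R$ by continuing the Brownian motion, and $|\psi_n|^p$ is subharmonic. Hence $\|\psi_n\|_{L^p(\nu_R)}\le1$ for large $n$. Letting $n\to\infty$ and then $p\to2$ gives $\|\psi\|_{L^2(\nu_R)}\le1$.

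As $R\to1$, the angular density of $\nu_R$ converges uniformly to that of $\nu_1$. So $\psi\in H^2$ and $\|\psi\|_{L^2(\nu_1)}\le1$. By (1), $\|\psi\|_{L^2(\mu)}\le\theta$, a contradiction.

The claim and (3) show that (4) holds with this $\lambda$, this $p$ and $\nu=\nu_R$.

*Step 2: cross-partial derivatives.* Let $\zeta$ lie on the torus of radius $R$. The function $z\mapsto f(\zeta+(1-R)z)$ is bounded by $1$ on $\mathbb D^d$, and so is each of its homogeneous Taylor parts. The Bohnenblust–Hille inequality gives
$$\big\|(\mathcal D^Sf(\zeta))_{|S|=n}\big\|_{2n/(n+1)}\le C_n(1-R)^{-n}\qquad(n\ge1). \tag{10}$$

In one variable, integrating along the circle and using the maximum principle gives
$$\sup_{|z|\le R}\Big|\varphi(z)-\int\varphi\,d\mu\Big|\le C\int|\varphi'|\,d\nu_R .$$
Apply this in each variable of $S$. On the closed polydisc of radius $R$, we obtain
$$|\Delta_Sf(z)|\le C^{|S|}\int|\mathcal D^Sf(\zeta_S,z_{\sim S})|\,d\nu_R^{\otimes S}(\zeta_S). \tag{11}$$

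*Step 3: conclusion.* Put $b_S^2=\sum_{u\supseteq S}\lambda^{2|u|}\sigma_u^2$. By (4) applied to $\Delta_Sf$, and then by (11),
$$b_S\le C^{|S|}\|\mathcal D^Sf\|_{L^p(\nu_R^{\otimes d})} .$$
For $1\le n\le m$ we have $2n/(n+1)\le p$. Integrating (10) therefore gives $\sum_{|S|=n}b_S^p\le C$. The case $n=1$ proves the assertion about total indices. We may take $\beta=p/2$, with $p$ chosen for $\lambda=1$.

For $k\ge m$, apply (2) to the array that equals $\sigma_{\{i_1,\dots,i_k\}}$ on increasing tuples and vanishes elsewhere. Fixing $m$ entries fixes a set $S$, and the inner sum in (2) is at most $\lambda^{-2k}b_S^2$. This proves (5) for $k\ge m$.

For $k<m$, recall that $E_{\sim u}$ may be computed with $\nu_R$. So (11) gives $\sigma_u\le C^k\|\mathcal D^uf\|_{L^1(\nu_R^{\otimes d})}$ when $|u|=k$. Minkowski's inequality and (10) prove (5) for these finitely many $k$. ∎

## Appendix C. Upper bounds in Theorems 3 and 4

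Throughout, $L=\log N$ and $N$ is large.

### C.1. Finite smoothness

Take $q=\lceil L^{\alpha+1}\rceil$ and $K=\lfloor c_0L/\log^2L\rfloor$, where $c_0$ is a small constant. Choose an orthonormal basis of the univariate step functions of mesh $1/q$ that contains the constant. Apply Lemma 1 to the tensor products involving at most $K$ inputs.

Here $\log Q=O(K\log(dq))$ and $q^K=N^{o(1)}$. Hence
$$t:=q^K\tau^2\le N^{-\delta/2}.$$
Since $|f-\bar f|\le1/q$ and $\bar\sigma_u\le\sigma_u$, Theorem 1(i) gives
$$\|f-\Pi f\|^2\le q^{-2}+CK^{-(\alpha+1)}\log^2K\le CL^{-(\alpha+1)}(\log L)^{2\alpha+4}.$$

Each set $u$ carries at most $q^K$ basis functions. By Theorem 1(ii), the terms of order $1\le k\le K$ in the sum in (6) contribute at most
$$\sum_{|u|=k}\min(\bar\sigma_u^2,t)\le t^{1/(2k+1)}\sum_{|u|=k}\bar\sigma_u^{\,p_k}\le\exp\Big(-\frac{\delta L}{2(2K+1)}+C\log^2L\Big).$$
The last constant $C$ does not depend on $c_0\le1$. For $c_0$ small enough, the bound is at most $\exp(-\log^2L)$. Its sum over $k$ is negligible, as is the contribution $\tau^2$ of the constant function. ∎

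### C.2. Analytic functions

Note that $\ell\to\infty$, $\Lambda\asymp L/\ell$, $\Lambda\to\infty$ and $\Lambda=o(L)$.

Let $c_{\mathbf i}$ be the coefficients of $f$ in the tensor basis of orthonormal polynomials. The homogeneous Taylor part of degree $j$ is bounded by $r^j$ on $[-r,r]^d$. Thus
$$\sum_{|\mathbf i|>n}c_{\mathbf i}^2\le\frac{r^{2n+2}}{(1-r)^2}. \tag{12}$$
Choose $D=\lceil C_1\Lambda\rceil$ so that the right side is at most $e^{-2\Lambda}$ for $n=D$.

*Screening.* Let $\xi$ be uniform on $\{0,1\}^d$. Obtain $X'$ from $X$ by resampling the inputs with $\xi_j=1$. Let $Y$ and $Y'$ be the outputs of plain runs at $X$ and $X'$. Then $\mathbb E[YY'\mid\xi]$ is the sum of $\sigma_u^2$ over the sets $u$ on which $\xi$ vanishes. Therefore
$$\mathbb E[2(1-2\xi_j)YY']=t_j:=\sum_{u\ni j}2^{1-|u|}\sigma_u^2 .$$
We have $t_j\le\Sigma_j^{tot}$ and $\sum_jt_j\le1$.

Put $\eta=e^{-C_2\Lambda}=N^{-o(1)}$. Use $\lfloor N/4\rfloor$ independent pairs and medians of means. With probability at least $1-1/N$, all $t_j$ are estimated within $C\sqrt{\log(dN)/N}\le\eta$.

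Let $J$ consist of the $\min(d,\lceil1/\eta\rceil)$ inputs with the largest estimates. If $J$ omits any input, then some $i\in J$ has $t_i\le\eta$. On the event above, it follows that $t_j\le3\eta$ for all $j\notin J$. By Theorem 2,
$$\sum_{u\not\subseteq J,\ |u|\le D}\sigma_u^2\le2^D\sum_{j\notin J}t_j\le C2^D(3\eta)^{1-\beta}\le e^{-2\Lambda},$$
provided that $C_2$ is large enough. Failure of the event adds at most $4/N$ to the MSE.

*Thresholding.* Use the remaining runs to apply Lemma 1 to the basis polynomials of degree at most $D$ in the inputs of $J$. Their number satisfies
$$\log Q\le D\log\big(e(1+|J|/D)\big).$$
If $\ell=\sqrt{2AL}$, both factors on the right are $O(\sqrt L)$. Otherwise $|J|/D\le d/D=O(\ell e^\ell)$ and $D=O(L/\ell)$. In both cases $Q=N^{O(1)}$, which gives the operation count.

Each set $u$ carries at most $2^D$ basis functions. Put $t=2^D\tau^2=N^{-1+o(1)}$. It remains to bound
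$$\sum_{k=0}^D\ \sum_{|u|=k}\min(\sigma_u^2,t).$$
Fix $0<\epsilon<1$, and put $\lambda=\theta^{-(1-\epsilon)}$ and $k_*=L/\log(d/L)$.

If $k\le(1-\epsilon)k_*$, the bound $\binom dk\le(ed/k)^k$ gives $\binom dk\le N^{1-\epsilon+o(1)}$. The inner sum is then at most $N^{-\epsilon+o(1)}$, which is negligible.

If $k>(1-\epsilon)k_*$, inequality (5) bounds the inner sum by
$$t^{1/(k+1)}\sum_{|u|=k}\sigma_u^{2k/(k+1)}\le C\exp\Big(-(1-\epsilon)\Big[\frac L{k+1}+2A(k+1)\Big]\Big).$$
By definition, $\Lambda=\min_{y\ge k_*}(L/y+2Ay)$. Taking $y=(k+1)/(1-\epsilon)$ shows that the bracket is at least $(1-\epsilon)\Lambda$.

There are $D+1=e^{o(\Lambda)}$ values of $k$. The emulator does not depend on $\epsilon$, so we may let $\epsilon\to0$. Its MSE is therefore at most $e^{-(1-o(1))\Lambda}$. ∎

## Appendix D. Lower bounds in Theorems 3 and 4

We use the classical Gaussian averaging argument (see [18]), together with random multilinear forms in the spirit of Kahane, Salem and Zygmund [19].

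**Lemma 3.** *Let $G\mapsto f_G$ be linear on $\mathbb R^M$, with $\|f_G\|^2\ge\kappa|G|^2/M$ for some $\kappa>0$. Suppose that, for standard Gaussian $G$, the function $f_G/B$ belongs to the class with probability at least $0.9$. If $M$ is large and a method observes at most $M/2$ adaptively chosen real linear functionals of $G$, its worst-case MSE is at least $\kappa/(5B^2)$.*

*Proof.* Fix the random seed of the method and run it on $f_G/B$. Given the observations, $G$ is a known vector plus a standard Gaussian vector in a subspace of dimension at least $M/2$. This follows by conditioning on one observation at a time.

Let $f_{\hat G}$ be the orthogonal projection of $B\hat f$ onto the range of the map. A Gaussian ball has the largest probability when it is centered. Hence, for large $M$,
$$\mathbb P\big(|G-\hat G|^2\le M/4\big)\le\mathbb P\big(\chi^2_{\lceil M/2\rceil}\le M/4\big)\le0.1 .$$
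With probability at least $0.8$, the function lies in the class and the squared error is at least $\kappa/(4B^2)$. Averaging over the seed finishes the proof. ∎

### D.1. Finite smoothness

Let $n=\lfloor2\log_2N\rfloor\le d$ and $w(t)=(\cos2\pi t,\sin2\pi t)$. Identify $G\in\mathbb R^{2^n}$ with an $n$-linear form on $\mathbb R^2$, and put
$$f_G(x)=G\big(w(x_1),\dots,w(x_n)\big).$$
This is a pure interaction of order $n$, and $\|f_G\|^2=2^{-n}|G|^2$.

For Gaussian $G$, the covariance of $f_G$ is
$$\prod_{j\le n}\cos2\pi(x_j-y_j)=\mathbb E\,e^{2\pi i\,\epsilon\cdot(x-y)},$$
where $\epsilon$ is a vector of $n$ random signs. For $v_1,\dots,v_m\in[-1,1]^n$, Hölder's and Khinchin's inequalities give
$$\operatorname{Var}\Big[\prod_{i\le m}(v_i\cdot\nabla)f_G(x)\Big]=(2\pi)^{2m}\,\mathbb E\prod_{i\le m}(\epsilon\cdot v_i)^2\le C_mn^m .$$

Consider the Gaussian process $(v\cdot\nabla)^mf_G(x)$ indexed by $(x,v)\in[0,1]^n\times[-1,1]^n$. Its standard deviations are at most $Cn^{m/2}$. Its canonical metric is at most $Cn^{(m+1)/2}$ times the maximum distance. So its covering number at radius $\eta n^{m/2}$ is at most $(1+C\sqrt n/\eta)^{2n}$. Dudley's entropy bound gives
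$$\mathbb E\sup_{x,v}|(v\cdot\nabla)^mf_G(x)|\le C_mn^{m/2}\sqrt{n\log n}.$$

By Markov's inequality, Lemma 3 applies with $\kappa=1$ and $B^2=C_\alpha n^{\alpha+1}\log n$. The $N$ rich runs reveal at most $N(n+1)^s\le2^{n-1}$ functionals when $N$ is large. This proves the lower bound in Theorem 3. ∎

### D.2. Analytic functions

Fix $0<\vartheta<\theta$. There is a polynomial $\varphi$ with real coefficients such that
$$\int\varphi\,d\mu=0,\qquad\int|\varphi|^2d\nu_1=1,\qquad\int\varphi^2d\mu>\vartheta^2 .$$
Real coefficients suffice because $\nu_1$ is invariant under conjugation. Both variances in (1) therefore split over the real and imaginary parts of the coefficients.

The polynomial $\varphi$ need not be bounded by $1$, and dividing by its supremum would lose the constant $\theta$. We instead damp it by a holomorphic factor that is close to $1$ at typical real inputs.

On the unit circle, $|\varphi|^2-1$ is an even real trigonometric polynomial. It equals $\operatorname{Re}h$ for a polynomial $h$ with real coefficients. Moreover,
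$$\int h\,d\mu=\int\operatorname{Re}h\,d\nu_1=0 .$$
For a block of $m$ variables, define the vector
$$w(z)=\frac1{\sqrt m}\exp\Big(-\frac1{2m}\sum_{j=1}^mh(z_j)\Big)\big(\varphi(z_1),\dots,\varphi(z_m)\big).$$
On the torus, with $y=\frac1m\sum_j|\varphi(z_j)|^2$,
$$|w(z)|^2=ye^{1-y}\le1 . \tag{13}$$

Next put $a_i=\int\varphi^ie^{-h/m}d\mu$. By Jensen's inequality, $a_0\ge1$. Also $a_1=O(1/m)$ and $a_2\to\int\varphi^2d\mu$. The matrix $\Gamma=\mathbb E[w(X)w(X)^{\mathsf T}]$ has diagonal entries $a_2a_0^{m-1}/m$ and off-diagonal entries $a_1^2a_0^{m-2}/m$. For large $m$, therefore,
$$\Gamma\succeq\frac{a_0^{m-2}(a_2a_0-a_1^2)}m\,I\succeq\frac{\vartheta^2}m\,I . \tag{14}$$

Fix $\epsilon>0$ and take
$$m=\lceil e^\ell\rceil,\qquad k=\lceil(1+\epsilon)L/\ell\rceil,\qquad M=m^k\ge N^{1+\epsilon}.$$
Both $m$ and $k$ tend to infinity. Since $m\le2d/L$ and $k=o(L)$, there is room for $k$ disjoint blocks $z^1,\dots,z^k$ of $m$ inputs. Identify $G\in\mathbb R^M$ with a $k$-linear form on $\mathbb C^m$, and put
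$$f_G(z)=G\big(w(z^1),\dots,w(z^k)\big).$$
This function is entire and real at real points. By independence of the blocks and (14),
$$\|f_G\|^2=\langle G,\Gamma^{\otimes k}G\rangle\ge\vartheta^{2k}|G|^2/M .$$

By (13) and the maximum principle, $\sup_{\mathbb D^d}|f_G|$ is at most the supremum of $|G|$ over $k$ complex unit vectors. This supremum is at most twice the maximum over a product of $1/(2k)$-nets, which has at most $(5k)^{2mk}$ points. At each net point, the real and imaginary parts are Gaussian with variance at most $1$. A union bound shows that $f_G/B\in\mathcal O$ with probability at least $0.9$, where
$$B^2=Cmk\log(2k).$$

Finally, $km=N^{o(1)}$. The $N$ rich runs thus reveal at most $2N(km+1)^s\le M/2$ real functionals when $N$ is large. Lemma 3 gives
$$\mathcal R_{\rm rich}\ge\frac{c\,\vartheta^{2k}}{mk\log(2k)}=\exp\Big(-(1+o(1))\Big[\ell+2(1+\epsilon)\frac L\ell\log\frac1\vartheta\Big]\Big).$$
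Letting $\epsilon\to0$ and $\vartheta\to\theta$ proves the lower bound in Theorem 4. ∎
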